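# Learning and Validating Treatment Effect Scores in a Single Randomized Trial

Claude

*Autonomous unpublished manuscript*

## Abstract

Investigators who discover treatment effect modifiers usually want to combine them into a score that predicts benefit, and then estimate effects in the patient groups that the score defines. Doing both in one trial ordinarily requires holding out patients or assuming that the learning pipeline is stable. We consider 1:1 randomized trials with a bounded outcome. We show that every pipeline producing bounded scores can be replaced by a weighted average of its own fits with two properties. Its mean squared error, averaged over sample sizes from $n$ to $2n$, exceeds the pipeline's by at most $O(\log n/n)$. Along a set of sample sizes of logarithmic density one, Wald intervals computed from the training data are asymptotically exact and as short as those from an independent trial of equal size. This covers smooth, nondegenerate parameters, including effects in subgroups whose membership probability is Lipschitz in the score. No stability, consistency, sparsity or dimension condition is needed. At a fixed sample size, for pipelines that improve by at most $\kappa\ge 1/n$ per patient, we determine the worst-case price of certifying performance. It is of order $\kappa^{1/2}$, up to logarithms, for scores. It is of order $\kappa^{1/3}$ for treatment rules, for which sample splitting is rate optimal.

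## 1 Introduction

Finding the covariates that modify a treatment's effect is rarely the end of an analysis. Boileau et al. (2023) define treatment effect modifier variable importance parameters (TEM-VIPs) and use them to screen genes in a breast cancer trial. They then cluster patients on the selected genes, but decline to interpret the clusters because no validation trial is available. They ask whether screening, grouping and within-group effect estimation can soundly be carried out on one dataset.

Sample splitting is the usual answer. Patients used for validation are lost to learning, which Rinaldo et al. (2019) describe as a trade-off between inference and prediction. Cross-validated and sequential methods reuse more of the data, but they target averages or medians over several fits, or require the fits to approach an optimum (Hubbard et al., 2016; Luedtke and van der Laan, 2016; Chernozhukov et al., 2025). Corrections also exist for particular subgroup searches (León and Anderson, 2026).

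The closest work is the cram method of Jia et al. (2024), which evaluates the final fit through a telescoping sum. Its theory requires consecutive fits to differ by $o(t^{-1-\delta})$ in expected $L_1$ distance. This forces the fits to converge, and there is little reason to expect it of screening followed by clustering. Cross-validation theory also relies on stability (Bayle et al., 2020). Bagging provides stability by training on smaller samples (Soloff et al., 2024; Barnhard et al., 2026). Without restrictions, some algorithms' errors cannot be estimated from their training data (Gastpar et al., 2024; see also Luo and Barber, 2024).

An investigator seldom needs the pipeline's exact output, however. A score that is equally accurate will do. We show that this freedom removes the trade-off at almost all sample sizes, in the sense of logarithmic density. The reason is that the midpoint of two distant scores is more accurate than the two are on average. A sequence of scores that cannot be improved by averaging with its own past must therefore move slowly, and such a sequence can be constructed online.

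This argument uses the curvature of squared error. The value of a treatment rule is linear in the rule, and we prove that at a fixed sample size no method for rules improves on the worst-case rate of sample splitting.

Section 2 defines the parameters. Section 3 presents the stabilized score and its asymptotic behavior. Section 4 gives finite-sample guarantees at a fixed sample size, and Section 5 gives lower bounds. Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Problem Setting

We observe i.i.d. copies $O_1,O_2,\ldots$ of $O=(W,A,Y)\sim P$, where $Y=Y^{(A)}$ is the potential outcome under the assigned treatment. The covariates $W$ may have any dimension, finite or infinite.

**(A1)** *Randomized trial: $Y^{(0)},Y^{(1)}\in[0,1]$, and $A\sim\mathrm{Bernoulli}(1/2)$ is independent of $(W,Y^{(0)},Y^{(1)})$.*

A *score* is a measurable function of $W$ with values in $[-1,1]$. Let $\mathcal F_t$ be generated by $O_1,\ldots,O_t$ and an independent random seed. A *pipeline* is any sequence of $\mathcal F_t$-measurable scores $g_t$, $t\ge0$. For example, $g_t$ may screen covariates by their TEM-VIPs, form clusters, and assign each cluster its estimated effect.

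We write $\|\cdot\|$ for the $L_2(P)$ norm and $Pu$ for the integral of $u$ over a new observation, with fitted functions held fixed.

### 2.1 Causal Parameters

Let $\tau(W)=\mathbb E[Y^{(1)}-Y^{(0)}\mid W]$. The *accuracy* of a score is

$$V(f)=\|\tau\|^2-\|f-\tau\|^2=P(2f\tau-f^2)\in[-3,1].$$

We repeatedly use the identity behind ensemble averaging (Krogh and Vedelsby, 1995):

$$V\big((1-\eta)f+\eta g\big)=(1-\eta)V(f)+\eta V(g)+\eta(1-\eta)\|f-g\|^2. \tag{1}$$

A function $f$ can also be read as the *treatment rule* that treats with probability $(1+f)/2$. Its *value* is $V^{\rm R}(f)=P(f\tau)$, twice its gain over random assignment.

For a Lipschitz $\phi:[-1,1]\to[0,1]$, two further parameters are

$$\frac{P[\phi(f)\tau]}{P[\phi(f)]}\qquad\text{and}\qquad\frac{\mathrm{Cov}(\phi(f),\tau)}{\mathrm{Var}(\phi(f))}. \tag{2}$$

The first is the average effect in the subgroup that includes a patient with probability $\phi(f(W))$. Thresholding the score after adding a small uniform jitter produces such a subgroup. The second is the TEM-VIP of the derived covariate $\phi(f(W))$.

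### 2.2 Identifiability Through Observed-Data Parameters

Under A1, the transformed outcome $Z=(2A-1)(2Y-1)$ satisfies $|Z|\le1$ and $\mathbb E[Z\mid W]=\tau(W)$. Each parameter above therefore has the form

$$\Psi(f)=\psi(\theta(f)),\qquad \theta(f)=P\,h(f(W),O)\in\mathbb R^q.$$

**(A2)** *Smooth summary: each coordinate of $h(x,o)$ is bounded by one in absolute value and is 1-Lipschitz in $x$. The function $\psi$ is continuously differentiable.*

Other bounds and Lipschitz constants are handled by rescaling. The ratios in (2) are covered when their denominators exceed a positive constant with probability tending to one, since $\psi$ may then be modified near its singularity.

Define

$$\sigma^2(f)=\mathrm{Var}_P\big[\nabla\psi(\theta(f))^\top h(f(W),O)\big].$$

This is the asymptotic variance of the empirical plug-in estimator when $f$ is fixed in advance.

**Remark 1.** The upper bounds below use A1 only through the two stated properties of $Z$. After rescaling, they apply to any known, bounded, conditionally unbiased transformed outcome, and to ordinary bounded regression.

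## 3 Inference for Effect Scores

### 3.1 Stabilizing the Pipeline

Let $\pi_j=1/\{2j(j+1)\}$ for $j\ge1$. We maintain a weight $\omega_t$ for the current fit and a weight $\omega_{t,d}$ for each lag $1\le d\le t$. Their initial values are $\omega_0=\pi_1$ and $\omega_{d,d}=\pi_d$. The *stabilized score* is

$$f_t=\frac{2\omega_t\,g_t+\sum_{d=1}^t\omega_{t,d}\,f_{t-d}}{2\omega_t+\sum_{d=1}^t\omega_{t,d}}. \tag{3}$$

When patient $t+1$ is observed, define for any score $e$

$$\rho_t(e)=\exp\left\{\frac{(Z_{t+1}-f_t(W_{t+1}))^2-(Z_{t+1}-e(W_{t+1}))^2}{8}\right\},$$

and update

$$\omega_{t+1}=\omega_t\,\rho_t(g_t)+\pi_{t+2},\qquad \omega_{t+1,d}=\omega_{t,d}\;\rho_t\!\left(\frac{f_t+f_{t-d}}2\right).$$

Thus $f_t$ is a convex combination of $g_0,\ldots,g_t$, with no tuning parameter.

The construction uses exponential weighting (Cesa-Bianchi and Lugosi, 2006) with late-starting experts (Freund et al., 1997; Hazan and Seshadhri, 2009). Competing with modifications of one's own forecast through a fixed point is a device from internal regret (Blum and Mansour, 2007). Our choice of modifications, the midpoints with the forecaster's own past, yields the following stability property.

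**Proposition 1.** *Assume A1, and let $E_d=\sum_{t\ge d}\mathbb E\|f_t-f_{t-d}\|^2$. For every pipeline and every $P$, $E_d\le53d$ for all $d\ge1$, and $E_d/d\to0$ as $d\to\infty$.*

### 3.2 Estimators

Write $h_t(o)=h(f_t(w),o)$ and $h_{-1}=0$. We apply the cram estimator of Jia et al. (2024) to the stabilized scores:

$$\hat\theta_n=\sum_{t=0}^{n-1}\frac1{n-t}\sum_{i=t+1}^n(h_t-h_{t-1})(O_i),\qquad \hat\Psi_n=\psi(\hat\theta_n).$$

Let $\hat\Sigma_n$ be the empirical covariance matrix of $h_0(O_1),\ldots,h_{n-1}(O_n)$, and let $\hat\sigma_n^2=\nabla\psi(\hat\theta_n)^\top\hat\Sigma_n\nabla\psi(\hat\theta_n)$.

### 3.3 Asymptotic Behavior

A set $\mathcal N$ of positive integers has *logarithmic density one* if $\sum_{n\le N,\,n\notin\mathcal N}1/n=o(\log N)$.

**Theorem 1.** *Assume A1. The following hold for every pipeline and every $P$.*

*(a) For all $0\le s\le n$,*

$$\sum_{t=s}^n\Big(\mathbb E\|f_t-\tau\|^2-\mathbb E\|g_t-\tau\|^2\Big)\le8\log\{2(s+1)(s+2)\}.$$

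*(b) Under A2, for an absolute constant $C$ and every $N\ge1$,*

$$\sum_{n=1}^N\mathbb E\,|\hat\theta_n-\theta(f_n)|^2\le Cq\log(eN).$$

*(c) There is a deterministic set $\mathcal N$ of logarithmic density one, depending only on $P$ and the pipeline, with the following property. Whenever A2 holds and $1/\sigma(f_n)=O_P(1)$, as $n\to\infty$ in $\mathcal N$,*

$$\frac{\sqrt n\,\{\hat\Psi_n-\Psi(f_n)\}}{\hat\sigma_n}\overset{D}{\to}N(0,1),\qquad \frac{\hat\sigma_n}{\sigma(f_n)}\overset{P}{\to}1.$$

By (a), the excess error averaged over sample sizes from $n$ to $2n$ is at most $O(\log n/n)$. The bound in (b) has the same order as that of the sample mean in a prespecified subgroup. If the trial size is independent of the data and uniform on $\{n,\ldots,2n\}$, both the excess error and the mean squared error of $\hat\theta$ are therefore at most $O(\log n/n)$, uniformly over pipelines and distributions.

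Part (c) concerns the score actually reported. The interval $\hat\Psi_n\pm z_{1-\alpha/2}\hat\sigma_n/\sqrt n$ has the length one would obtain by freezing $f_n$ and enrolling $n$ new patients. The pipeline may be inconsistent, and its fits may change completely with every patient.

## 4 Trials of a Fixed Size

Theorem 1 allows exceptional sample sizes. At a given $n$, a pipeline may improve so abruptly that no patients remain to confirm the improvement. We therefore compare against

$$B_\kappa=\min_{n/2\le m\le n}\{V(g_m)+\kappa(n-m)\},\qquad \bar B_\kappa=\min_{n/2\le m\le n}\{\mathbb EV(g_m)+\kappa(n-m)\}.$$

We have $B_\kappa=V(g_n)$ whenever $V(g_n)-V(g_m)\le\kappa(n-m)$ for $n/2\le m\le n$. Similarly, $\bar B_{8/n}=\mathbb EV(g_n)$ whenever $m\mapsto\mathbb EV(g_m)$ is concave, because $V$ takes values in an interval of length four.

### 4.1 Estimators

Fix $n\ge4$, $\alpha\in(0,1/20]$ and $\kappa\ge1/n$. Set

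$$J=\lfloor\log_2n\rfloor-1,\qquad \ell=\log(4J^2/\alpha),\qquad \epsilon=\sqrt{\kappa\ell J},\qquad \lambda=\frac{\ell}{4\epsilon}.$$

Suppose $\kappa\ell\le1/64$. Let $b_l=2^{J-l}$, and let $T$ be the largest $l$ with $b_l\ge\sqrt{\ell/\kappa}$. Since $b_1>n/8$, we have $1\le T\le J$. For $l\le T$, fit $g^{(l)}=g_{n-2b_l}$, and let $I_l$ index the next $b_l$ patients.

A *candidate* is a pair $c=(l,\eta)$ with $2\le l\le T$ and $\eta\in\{1,1/2,\ldots,2^{-J}\}$. It represents the score

$$f_c=(1-\eta)g^{(l-1)}+\eta g^{(l)}.$$

We also include $c=(1,1)$, with $f_c=g^{(1)}$. There are at most $J^2$ candidates, built from at most $J$ runs of the pipeline.

For a given $c$, put $f^k=g^{(k)}$ for $k<l$ and $f^l=f_c$. Let $u_1\equiv1$ and $u_k=f^k-f^{k-1}$ for $k\ge2$. For scalar $h$, write $h^k(o)=h(f^k(w),o)$ and $h^0=0$. In the manner of multilevel Monte Carlo (Giles, 2008), define

$$\hat\theta_c=\sum_{k\le l}\frac1{b_k}\sum_{i\in I_k}(h^k-h^{k-1})(O_i),\qquad \hat S_c=\sum_{k\le l}\frac1{b_k^2}\sum_{i\in I_k}u_k(W_i)^2,\qquad w_c=4\epsilon+\lambda\hat S_c .$$

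The choice $h(x,O)=(2xZ-x^2)/4$ satisfies A2 and gives $\theta(f)=V(f)/4$. With this choice, let $U_c=4(\hat\theta_c-w_c)$, a lower confidence bound on accuracy.

### 4.2 Finite-Sample Behavior

**Theorem 2.** *Assume A1, $n\ge4$, $\alpha\le1/20$ and $1/n\le\kappa\le1/(64\ell)$. The following hold for every pipeline and every $P$.*

*(a) For each scalar $h$ satisfying A2, with probability at least $1-\alpha/2$, all candidates satisfy $|\hat\theta_c-\theta(f_c)|\le w_c$.*

*(b) Some candidate always has $w_c\le13\epsilon$. If $\hat c$ maximizes $U_c$ among these, then*

$$\mathbb P\big\{B_\kappa-108\epsilon\le U_{\hat c}\le V(f_{\hat c})\big\}\ge1-\alpha .$$

*(c) If $\hat c$ instead maximizes $U_c$ among all candidates, then*

$$\mathbb E\min\{U_{\hat c},V(f_{\hat c})\}\ge\bar B_\kappa-37\epsilon .$$

With $\kappa$ of order $1/n$, the score in (b) always has valid intervals of length $n^{-1/2}$, up to logarithms. The learning curve affects only the accuracy comparison. Part (c) uses the expected learning curve, which suits pipelines whose quality fluctuates, but it does not cap the interval length.

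## 5 Treatment Rules and the Price of Certification

A *report* is a pair $(\hat f,\hat U)$, consisting of a score and a number computed from $n$ observations. It may use randomization, unlimited computation and full knowledge of the pipeline. It *attains price* $\delta$ if, for every $P$ satisfying A1,

$$\mathbb P\big\{B_\kappa-\delta\le\hat U\le V(\hat f)\big\}\ge1-\alpha .$$

Let $\Pi^{\rm S}$ be the infimum of attainable prices, in the worst case over covariate spaces and pipelines. Define $\Pi^{\rm R}$ in the same way, with $V^{\rm R}$ replacing $V$ throughout.

**Theorem 3.** *Let $n\ge4$, $\alpha\in(0,1/20]$ and $\kappa\in[1/n,1]$. There are absolute constants $c,C>0$ such that*

$$c\min\big\{1,(\kappa\log\tfrac1\alpha)^{1/2}\big\}\le\Pi^{\rm S}\le C\big(\kappa\,\log n\,\log\tfrac{\log n}{\alpha}\big)^{1/2},$$

$$c\min\big\{1,(\kappa\log\tfrac1\alpha)^{1/3}\big\}\le\Pi^{\rm R}\le C\min\big\{1,(\kappa\log\tfrac1\alpha)^{1/3}\big\}.$$

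*The upper bound for rules is attained by one sample split, or by a trivial report when $\kappa\log(2/\alpha)>1/64$.*

For fixed $\alpha$ and $\kappa$ of order $1/n$, scores cost $n^{-1/2}$ up to logarithms, while rules cost $n^{-1/3}$. The lower bounds then use a binary outcome and $(2+o(1))n$ covariates. They allow the analyst to report any function, so they cover bagging, cross-validation and cramming alike.

The hard distributions hide a few exact collinearities among Gaussian covariates, an extreme case of the negatively spiked Wishart model (Perry et al., 2018).

**Remark 2.** Modifying the score is necessary for the faster rate. The rule pipeline in the proof takes values in $\{-1,1\}$, where $V=2V^{\rm R}-1$. Viewed as a score pipeline, it forces the cube-root price on every report that returns one of the pipeline's own fits.

## 6 Discussion

The question of Boileau et al. (2023) has different answers for different goals. If the goal is to predict treatment effects, any screening and clustering pipeline can be averaged with its own earlier fits. The resulting score and its graded subgroups can then be evaluated in the same trial. If the goal is to certify the benefit of a treatment rule, sample splitting has the best worst-case rate at a fixed sample size.

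The results have limits. Inference concerns the averaged score and Lipschitz subgroups, and does not cover the original hard clusters. The set $\mathcal N$ is unknown, and the convergence in Theorem 1(c) is for fixed $P$. Theorem 2 gives uniform validity at the cost of logarithms and large constants. A logarithmic gap remains for $\Pi^{\rm S}$. The lower bounds use an unknown covariate distribution, and we do not know whether they persist when it is known. Finally, (3) requires a fit at every sample size, and we have not studied either procedure numerically.

## Appendix

### Proposition 1 and Theorem 1(a)

*Proof.* Put $m_{t,d}=(f_t+f_{t-d})/2$. Rearranging (3) shows that $f_t$ is the average of $g_t$ and the $m_{t,d}$, with weights proportional to $\omega_t$ and $\omega_{t,d}$.

The map $x\mapsto\exp\{-(z-x)^2/8\}$ is concave when $|z-x|\le2$. Since $\rho_t(f_t)=1$, Jensen's inequality gives

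$$\omega_t\rho_t(g_t)+\sum_d\omega_{t,d}\,\rho_t(m_{t,d})\le\omega_t+\sum_d\omega_{t,d}.$$

The multiplicative updates therefore never increase the total weight. All newly introduced weights sum to $2\sum_j\pi_j=1$, so no weight exceeds one. Consequently,

$$\pi_{s+1}\prod_{t=s}^n\rho_t(g_t)\le1,\qquad \pi_d\prod_{t=d}^n\rho_t(m_{t,d})\le1. \tag{S1}$$

For any $\mathcal F_t$-measurable score $e$,

$$8\,\mathbb E[\log\rho_t(e)\mid\mathcal F_t]=V(e)-V(f_t).$$

Taking logarithms and expectations in the first inequality of (S1) proves Theorem 1(a).

Let $v_t=\mathbb EV(f_t)$. The second inequality of (S1), together with (1) at $\eta=1/2$, gives

$$\sum_{t=d}^n\mathbb E\|f_t-f_{t-d}\|^2\le2\sum_{t=n-d+1}^nv_t-2\sum_{t=0}^{d-1}v_t+32\log\{2d(d+1)\}. \tag{S2}$$

Write $\bar v_m=m^{-1}\sum_{t<m}v_t$ and $v_*=\liminf_m\bar v_m$. The averages of $v_t$ over successive blocks of length $d$ have Cesàro means $\bar v_{jd}$. Their lower limit is thus at most $\liminf_j\bar v_{jd}$, which equals $v_*$ because $v_t$ is bounded.

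The left side of (S2) increases with $n$. Taking the lower limit along $n=jd-1$ yields

$$E_d\le2d(v_*-\bar v_d)+32\log\{2d(d+1)\}.$$

Since $v_*-\bar v_d\le4$ and $2d(d+1)\le4^d$, we obtain $E_d\le53d$. Since $\limsup_d(v_*-\bar v_d)=0$, we obtain $E_d/d\to0$. ∎

### Theorem 1(b) and (c)

*Proof.* Let $H_N=\sum_{d\le N}E_d/d^2$. By Proposition 1,

$$H_N\le53\log(eN),\qquad H_N=o(\log N). \tag{S3}$$

**Expansion.** Consider one coordinate of $h$. Exchanging sums gives $\hat\theta_n=\sum_{t<n}K_{n,t}(O_{t+1})$, where

$$K_{n,t}=\sum_{s\le t}\frac{h_s-h_{s-1}}{n-s},\qquad \sum_{t<n}PK_{n,t}=Ph_{n-1}.$$

With $u=n-t\ge1$, summation by parts gives

$$K_{n,t}=\frac{h_t}n+G_{n,t},\qquad G_{n,t}=\sum_{d=1}^t\frac{h_t-h_{t-d}}{(u+d)(u+d-1)}.$$

Therefore

$$\hat\theta_n-\theta(f_n)=\frac1n\sum_{t<n}\{h_t(O_{t+1})-Ph_t\}+R_n, \tag{S4}$$

where

$$R_n=\sum_{t<n}\{G_{n,t}(O_{t+1})-PG_{n,t}\}+P(h_{n-1}-h_n).$$

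**Remainder.** We have $u+d-1\ge(u+d)/2$ and $\sum_{d\ge1}(u+d)^{-3/2}\le2u^{-1/2}$. By A2 and Cauchy–Schwarz,

$$\|G_{n,t}\|^2\le8u^{-1/2}\sum_{d\le t}(u+d)^{-5/2}\|f_t-f_{t-d}\|^2 .$$

The sum in $R_n$ consists of martingale differences. Hence $\mathbb ER_n^2\le\gamma_n$, where

$$\gamma_n=2\,\mathbb E\|f_n-f_{n-1}\|^2+16\sum_{t<n}\sum_{d\le t}\frac{\mathbb E\|f_t-f_{t-d}\|^2}{(n-t)^{1/2}(n-t+d)^{5/2}} .$$

This bound does not depend on $h$. Moreover,

$$\sum_{u\ge1}u^{-1/2}(u+d)^{-5/2}\le\int_0^\infty x^{-1/2}(x+d)^{-5/2}\,dx=\frac4{3d^2}.$$

It follows that $\sum_{n\le N}\gamma_n\le24H_N$. The first term of (S4) has second moment at most $1/n$. Together with (S3), this proves (b).

**The set $\mathcal N$.** Let $\delta_n=n^{-1}\sum_{t<n}\mathbb E\|f_n-f_t\|^2$. Since $n^{-2}\le d^{-2}$ for $d\le n$, we have $\sum_{n\le N}\delta_n/n\le H_N$. Put $x_n=n\gamma_n+\delta_n$ and

$$\mu_N=\sup_{M\ge N}\frac1{\log(eM)}\sum_{n\le M}\frac{x_n}n .$$

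By (S3), $\mu_N$ decreases to zero. Define $\mathcal N=\{n:x_n\le\sqrt{\mu_n}\}$. Every $n\le N$ outside $\mathcal N$ has $x_n>\sqrt{\mu_N}$, so

$$\sum_{n\le N,\;n\notin\mathcal N}\frac1n\le\sqrt{\mu_N}\,\log(eN).$$

Thus $\mathcal N$ has logarithmic density one. Along it, $n\gamma_n\to0$ and $\delta_n\to0$. All remaining limits are taken along $\mathcal N$.

**Normality.** Choose a deterministic integer $s=s_n\in[0,n\sqrt{\delta_n}]$ minimizing $\mathbb E\|f_n-f_s\|^2$. For large $n$, this minimum is at most $\sqrt{\delta_n}$. Hence

$$\frac sn\to0,\qquad \mathbb E\|f_n-f_s\|^2\to0,\qquad \frac1n\sum_{t<n}\mathbb E\|f_t-f_s\|^2\to0. \tag{S5}$$

In (S4), drop the first $s$ terms and replace $h_t$ by $h_s$ in the others. By martingale orthogonality and (S5), the resulting error is $o(n^{-1/2})$ in $L_2$. Also, $\hat\theta_n-\theta(f_n)=O_P(n^{-1/2})$ and $\theta(f_n)-\theta(f_s)=o_P(1)$. Uniform continuity of $\nabla\psi$ on bounded sets gives

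$$\sqrt n\{\hat\Psi_n-\Psi(f_n)\}=\frac1{\sqrt n}\sum_{i=s+1}^n\nabla\psi(\theta(f_s))^\top\{h_s(O_i)-Ph_s\}+o_P(1).$$

Given $\mathcal F_s$, the summands are i.i.d., centered and uniformly bounded, with variance $\sigma^2(f_s)$. By A2 and (S5), $\sigma^2(f_s)-\sigma^2(f_n)=o_P(1)$, so $1/\sigma(f_s)=O_P(1)$. The Berry–Esseen theorem, applied conditionally, gives a standard normal limit after division by $\sigma(f_s)$.

The same deletion and replacement change the empirical first and second moments defining $\hat\Sigma_n$ by $o(1)$ in $L_1$. Conditional Chebyshev then gives $\hat\sigma_n^2-\sigma^2(f_s)=o_P(1)$. Slutsky's theorem completes (c). ∎

### Theorem 2

*Proof.* **Concentration.** Fix a candidate. For $i\in I_k$, let $\xi_i=(h^k-h^{k-1})(O_i)/b_k$. The blocks are disjoint, and each fit precedes its block. Thus

$$\sum_i\mathbb E[\xi_i\mid\mathcal F_{i-1}]=\theta(f_c),\qquad \sum_i\xi_i^2\le\hat S_c,\qquad |\lambda\xi_i|\le\frac{2\lambda}{b_T}\le\frac12 .$$

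The inequality $e^{x-x^2}\le1+x$ for $x\ge-1/2$, applied conditionally to each term, gives

$$\mathbb E\exp\big[\pm\lambda\{\hat\theta_c-\theta(f_c)\}-\lambda^2\hat S_c\big]\le1 .$$

Since $w_c=\lambda\hat S_c+\ell/\lambda$, for either sign and every $x\ge0$,

$$\mathbb P\big[\pm\{\hat\theta_c-\theta(f_c)\}>w_c+x/\lambda\big]\le e^{-\ell-x}. \tag{S6}$$

A union bound over candidates and signs proves (a).

Let $S_c=\sum_{k\le l}\|u_k\|^2/b_k$, the sum of the conditional means of the terms in $\hat S_c$. Each of those terms lies in $[0,4\kappa/\ell]$. Using $e^x\le1+2x$ on $[0,1]$ gives

$$\mathbb E\exp\{\ell(\hat S_c-2S_c)/(4\kappa)\}\le1.$$

Therefore, with probability at least $1-\alpha/4$,

$$\hat S_c\le2S_c+4\kappa\quad\text{for every }c. \tag{S7}$$

**A good candidate.** We claim that some $c^*$ satisfies

$$V(f_{c^*})\ge B_\kappa-4\epsilon,\qquad S_{c^*}\le16\kappa J. \tag{S8}$$

Write $d_l=\|g^{(l)}-g^{(l-1)}\|^2\le4$. By definition, $V(g^{(l)})\ge B_\kappa-2\kappa b_l$. Also, $1/b_1\le8\kappa$.

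If $d_l\le16\kappa b_l$ for every $2\le l\le T$, take $c^*=(T,1)$. Then (S8) holds because $b_T<2\sqrt{\ell/\kappa}$.

Otherwise, let $l$ be the first index with $d_l>16\kappa b_l$. Choose the power of two $\eta$ for which

$$8\kappa b_l<\eta d_l\le16\kappa b_l.$$

Then $\eta\le1/2$ and $\eta>2/n>2^{-J-1}$, so $c^*=(l,\eta)$ is a candidate. By (1),

$$V(f_{c^*})\ge B_\kappa-4\kappa b_l+\eta d_l/2\ge B_\kappa .$$

Every term of $S_{c^*}$ is at most $16\kappa$, which proves the claim.

**Part (b).** The candidate $(1,1)$ always has $w_c\le6\epsilon$. On the event (S7), we have $\hat S_{c^*}\le36\kappa J$, so $w_{c^*}\le13\epsilon$. If the event in (a) also holds, then

$$V(f_{\hat c})\ge U_{\hat c}\ge U_{c^*}\ge V(f_{c^*})-8w_{c^*}\ge B_\kappa-108\epsilon .$$

**Part (c).** Repeat the proof of (S8) with $\mathbb EV(g^{(l)})$ and $\mathbb Ed_l$. This gives a deterministic candidate with $\mathbb EV(f_{c^*})\ge\bar B_\kappa-4\epsilon$ and $\mathbb E\hat S_{c^*}\le16\kappa J$. Hence $\mathbb Ew_{c^*}\le8\epsilon$, and

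$$\mathbb EU_{\hat c}\ge\mathbb EU_{c^*}\ge\bar B_\kappa-36\epsilon .$$

Integrating (S6) gives $\mathbb E\max_c\{U_c-V(f_c)\}_+\le4J^2e^{-\ell}/\lambda\le\epsilon$. Subtracting proves (c). ∎

### Theorem 3

*Proof.* **Upper bounds.** The report $(0,0)$ attains price one for either objective. Together with Theorem 2(b), this proves the upper bound for scores.

For rules, put $\ell_0=\log(2/\alpha)$. We may assume $\kappa\ell_0\le1/64$. Then $\Delta=\lceil(\ell_0/\kappa^2)^{1/3}\rceil\le n/2$. Report $\hat f=g_{n-\Delta}$. Let $\hat U$ be the mean of $Z_i\hat f(W_i)$ over the last $\Delta$ patients, minus $\sqrt{2\ell_0/\Delta}$. Hoeffding's inequality gives price

$$\kappa\Delta+2\sqrt{2\ell_0/\Delta}\le C(\kappa\ell_0)^{1/3}.$$

**Parameters for the lower bounds.** Let $a=1$ for rules and $a=2$ for scores, and write $V_a$ for the corresponding objective. Let $r$ be the largest integer with $2\alpha\,9^{r^2}\le0.9$. Then $r\ge1$ and $r^2\asymp\log(1/\alpha)$.

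Fix a sufficiently large absolute constant $k_0$. Let $k$ be the smallest multiple of four such that

$$k\ge k_0r^2,\qquad \kappa k/4\ge v^a,\qquad\text{where } v=\frac r{3\sqrt k}.$$

Then $k\le C\max\{r^2,(r^a/\kappa)^{2/(2+a)}\}$, so

$$v^a\ge c\min\{1,(\kappa r^2)^{a/(2+a)}\}.$$

It suffices to exclude prices below $v^a/16$.

**Distributions.** Put $k'=64k$, $d_1=n+k$ and $d_0=n+k'$. Regard $\mathbb R^{d_1}$ as the first $d_1$ coordinates of $\mathbb R^{d_0}$, and write $\mathrm{pr}_F$ for orthogonal projection onto $F$.

For an $r$-dimensional subspace $F\subset\mathbb R^{d_0}$, draw independently

$$X\sim N(0,I-\mathrm{pr}_F),\qquad X'\sim N(0,I),\qquad Z\sim\mathrm{Unif}\{-1,1\}.$$

Set $W=(X,X')$ if $Z=1$, and $W=(X',X)$ otherwise. Let $Y^{(1)}=(1+Z)/2$ and $Y^{(0)}=(1-Z)/2$, with treatment assigned as in A1. Call this law $P_F$. The transformed outcome equals $Z$, so an observation is equivalent to $(X,X',Z,A)$. Only $X$ carries information about $F$.

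Let $\mathbb Q_1$ be the mixture with $F$ uniform among $r$-dimensional subspaces of $\mathbb R^{d_1}$. Define $\mathbb Q_0$ similarly using $\mathbb R^{d_0}$.

**The pipeline performs well under $\mathbb Q_1$.** Let $M=\min(k/4,n)$. Let $K$ consist of the vectors in $\mathbb R^{d_1}$ orthogonal to $X_1,\ldots,X_{n-M}$. Define

$$s(w_1,w_2)=\mathrm{sign}\big(|\mathrm{pr}_Kw_2|-|\mathrm{pr}_Kw_1|\big),\qquad \mathrm{sign}(0)=1 .$$

If $F\subset\mathbb R^{d_1}$, then almost surely $K$ contains $F$ and has dimension $j=k+M\le5k/4$. For a new patient, the squared projections of $X$ and $X'$ onto $K$ are independent $\chi^2_{j-r}$ and $\chi^2_j$ variables. Hence

$$P_F[Zs(W)]=\mathbb P(|Q-Q'|<R),$$

where $Q,Q'\sim\chi^2_{j-r}$ and $R\sim\chi^2_r$ are independent.

Comparing characteristic functions shows that $Q-Q'$ has the law of $2\sqrt Q\,N$, with $N$ an independent standard normal variable. Put $u=R/(2\sqrt Q)$. Jensen's inequality gives $\mathbb Eu\ge r/(2\sqrt j)$, and $\mathbb Eu^3\le Cr^3k^{-3/2}$. For large $k_0$,

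$$P_F[Zs(W)]\ge\sqrt{2/\pi}\;\mathbb E(u-u^3/6)\ge v,$$

because $\sqrt{2/(5\pi)}>1/3$.

For $m\ge n-M$, let $g_m=s$ for rules and $g_m=vs$ for scores. In either case $V_a(g_m)\ge v^a$. For smaller $m$, let $g_m\equiv1$ for rules and $g_m\equiv0$ for scores, so that $V_a(g_m)=0$. The choice of $k$ ensures

$$B_\kappa\ge v^a\quad\mathbb Q_1\text{-almost surely}. \tag{S9}$$

**The mixtures are close.** We use three classical facts (Muirhead, 1982, Chapters 2–3). Let $\mathbf X$ be an $m\times d$ standard Gaussian matrix with $m\le d$, and let $G=\mathbf X\mathbf X^\top$.

1. The density of $G$ is proportional to $(\det G)^{(d-m-1)/2}e^{-\mathrm{tr}\,G/2}$.
2. The matrix $G^{-1/2}\mathbf X$ is uniform among matrices with orthonormal rows, and is independent of $G$.
3. The determinant of $G$ has the law of a product of independent $\chi^2_{d-m+1},\ldots,\chi^2_d$ variables.

Suppose instead that $F$ is uniform in $\mathbb R^d$ and the rows are conditionally i.i.d. $N(0,I-\mathrm{pr}_F)$, with $m\le d-r$. The law of $\mathbf X$ is invariant under right rotations, and its Gram matrix is Wishart with $d-r$ degrees of freedom. An invariant law is determined by the law of its Gram matrix. Its density relative to the standard Gaussian law is therefore

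$$\text{constant}\times(\det G)^{-r/2}. \tag{S10}$$

Define

$$\beta(\nu)=\frac{\mathbb E(\chi^2_\nu)^{-r}}{\{\mathbb E(\chi^2_\nu)^{-r/2}\}^2}=\frac{\Gamma(\nu/2)\,\Gamma(\nu/2-r)}{\Gamma(\nu/2-r/2)^2}.$$

Then

$$\log\beta(\nu)=\int_0^{r/2}\!\!\int_0^{r/2}(\log\Gamma)''(\nu/2-x-y)\,dx\,dy.$$

As $z\to\infty$, $(\log\Gamma)''(z)\sim1/z$ and $(\log\Gamma)'''(z)\sim-1/z^2$. For large $k_0$ and every $\nu\ge k$, it follows that

$$0\le\log\beta(\nu)\le\frac{1.01\,r^2}{2\nu},\qquad \log\frac{\beta(\nu-1)}{\beta(\nu)}\le\frac{1.01\,r^2}{2\nu^2}. \tag{S11}$$

Let $G_1$ and $G_0$ be the Gram matrices of $X_1,\ldots,X_n$ formed from the first $d_1$ coordinates and from all $d_0$ coordinates. By (S10), the likelihood ratio $L$ of the data under $\mathbb Q_1$ relative to $\mathbb Q_0$ is proportional to $\Lambda^{-r/2}$, where $\Lambda=\det G_1/\det G_0$.

Under the standard Gaussian law, fact 2 makes $\Lambda$ independent of $G_0$. It therefore has the same law under $\mathbb Q_0$. Its moments are the ratios of the corresponding Gaussian moments of $\det G_1$ and $\det G_0$. Fact 3 and (S11) give

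$$\mathbb E_{\mathbb Q_0}L^2=\prod_{i=1}^n\frac{\beta(k+i)}{\beta(k'+i)}\le\prod_{\nu=k+1}^{k'}\beta(\nu)\le8^{1.01r^2}\le9^{r^2}. \tag{S12}$$

**No report is reliably good under $\mathbb Q_0$.** Condition on the data and the report's randomization. Let $K_0=\{X_1,\ldots,X_n\}^\perp$, which has dimension $k'$. Put $b=r/\sqrt{k'}=3v/8$.

By (S10) with $n+1$ rows, the predictive density of a new $X$, relative to the standard Gaussian law, is

$$\varrho(x)\propto|\mathrm{pr}_{K_0}x|^{-r}.$$

Its variance under that Gaussian law is $\beta(k')-1\le0.52\,b^2$.

Let $\bar P$ be the predictive law of a new observation, and put $y=(\bar P\hat f^2)^{1/2}\le1$. Write $\varrho_i=\varrho(w_i)$. With integrals taken against the standard Gaussian law, Cauchy–Schwarz gives

$$\bar P[Z\hat f]=\int\hat f\,\frac{\varrho_1-\varrho_2}2\le y\left\{\int\frac{(\varrho_1-\varrho_2)^2}{2(\varrho_1+\varrho_2)}\right\}^{1/2}\le1.1\,by. \tag{S13}$$

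For the last step, the integrand is at most $(\sqrt{\varrho_1}-\sqrt{\varrho_2})^2$. Its integral is thus at most $2\int(\sqrt\varrho-1)^2\le2\int(\varrho-1)^2\le1.04\,b^2$.

Now apply (S10) with $n+2$ rows. The predictive law of two new observations has density $L_2\propto(\sin^2\vartheta)^{-r/2}$ relative to $\bar P\otimes\bar P$. Here $\vartheta$ is the angle between the projections of their $X$ vectors onto $K_0$. Under the product law, $\sin^2\vartheta\sim\mathrm{Beta}((k'-1)/2,1/2)$. Hence

$$\int(L_2-1)^2\,d(\bar P\otimes\bar P)=\frac{\beta(k'-1)}{\beta(k')}-1\le0.52\,b^4 .$$

For bounded $\varphi$, the conditional variance of $P_F\varphi$ equals the predictive covariance of $\varphi$ at these two observations. By Cauchy–Schwarz, it is at most $0.81\,b^2\,\bar P\varphi^2$.

Take $\varphi=Z\hat f$ for rules. For scores take $\varphi=2Z\hat f-\hat f^2$, which satisfies $|\varphi|\le3|\hat f|$. By Cantelli's inequality, $V_a(\hat f)$ is at most its conditional mean plus its conditional standard deviation with conditional probability at least $1/2$. By (S13), this sum is at most $2b$ for rules. For scores it is at most

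$$4.9\,by-y^2\le(2.45\,b)^2.$$

Since $2.5\,b=15v/16$, in both cases

$$\mathbb Q_0\big\{V_a(\hat f)\le(15v/16)^a\;\big|\;\text{data, randomization}\big\}\ge\tfrac12 . \tag{S14}$$

**Conclusion.** Suppose a report attains a price below $v^a/16$. Let $\mathcal E=\{\hat U>(15v/16)^a\}$. By (S9), $\mathbb Q_1(\mathcal E)\ge1-\alpha\ge0.95$. Validity of $\hat U$ and (S14) give $\mathbb Q_0(\mathcal E)\le2\alpha$. Cauchy–Schwarz and (S12) now imply

$$0.9025\le\mathbb Q_1(\mathcal E)^2\le9^{r^2}\,\mathbb Q_0(\mathcal E)\le2\alpha\,9^{r^2}\le0.9,$$

a contradiction. ∎
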